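# Gauß Inequalities for Martingales with Symmetric Unimodal Increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** For deviations from the mode of a unimodal distribution, the bound of Gauß (1823) is 4/9 times the Bienaymé–Chebyshev bound. We ask how much of this gain is left for a martingale with $n$ increments that are symmetric and unimodal given the past. Let $c_n$ be the best constant in Kolmogorov's maximal inequality for such martingales, so that $c_1=4/9$. We prove that $1-c_n$ lies between two positive multiples of $n^{-3/2}(\frac12 e\log 2)^n$. The same order holds for the first absolute moment, also for any fixed asymmetric bounded interval around the starting point. The proof rests on iterating the constant of Sellke and Sellke (1997) in closed form. This also yields, for every $n$, the sharp bound on the probability of crossing a level in terms of the expected excess over that level. For intervals that are short compared with the standard deviation, the sharp second moment bound is found for every $n$ as well.

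## 1 Introduction

In his *Theoria Combinationis*, printed in 1823, Gauß [5] bounded the probability of a large error in terms of the mean square error. If $X$ is unimodal with mode at $0$, then
$$P(|X|\ge v)\le \frac49\,\frac{EX^2}{v^2},\qquad v>0. \tag{1}$$
A century later Kolmogorov bounded all partial sums of a sequence of errors at once. In its martingale form (see [1]) his inequality reads
$$P\Big(\max_{k\le n}|S_k|\ge v\Big)\le \frac{ES_n^2}{v^2},\qquad v>0. \tag{2}$$

A sum of independent symmetric unimodal errors is again symmetric and unimodal [17], so it obeys (1). Unimodality is lost if the spread of each error may depend on the earlier errors, as in a conditionally heteroscedastic series or a process under feedback. We ask what then remains of the factor $4/9$.

Let $\mathcal M_n$ be the class of martingales $0=S_0,S_1,\dots,S_n$, with respect to some filtration $(\mathcal F_k)$, such that the conditional law of $S_k-S_{k-1}$ given $\mathcal F_{k-1}$ is symmetric and unimodal about $0$. An atom at $0$ is allowed. Let $c_n$ be the smallest constant by which the right hand side of (2) may be multiplied on $\mathcal M_n$. Then $c_1=4/9$. One expects $c_n\to1$, because many small steps can imitate a stopped Brownian motion. We shall prove
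$$1-c_n\asymp n^{-3/2}\rho^{\,n},\qquad \rho=\frac{e\log2}{2}=0.942\ldots, \tag{3}$$
where $\asymp$ means that the ratio of the two sides stays between positive constants. We do not determine $c_n$ itself for $n\ge2$.

The closest earlier results concern $n=1$. Sellke and Sellke [14] replaced the square in (1) by a general function. Semenikhin [15] gave the sharp second moment bound for symmetric unimodal laws and asymmetric intervals. Klaassen [10] derived the inequality of [14] from one of Volkov and studied versions with the first absolute moment. Deviations from the mean are treated in [6] and [8]. For martingales with bounded increments there are exact bounds on crossing probabilities by Dzindzalieta [3], and exponential bounds under conditional symmetry by Sason [13]. These do not involve unimodality, and we know of no earlier study of $c_n$.

In Section 2 we iterate the constant of Sellke and Sellke and deduce a sharp one-sided inequality for every $n$. In Section 3 we prove (3), for general convex moments and intervals. Section 4 extends the other branch of Gauß's inequality, the one for short intervals, to every $n$.

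## 2 The inequality of Sellke and Sellke iterated

Throughout, $U,U_1,U_2,\dots$ are independent and uniform on $(0,1)$, and
$$V=2U-1,\qquad V_k=2U_k-1,\qquad \Pi_0=1,\qquad \Pi_n=(2U_1)\cdots(2U_n).$$
The class $\mathcal M_n$ is closed under multiplication by real constants and under stopping. Stopping does not increase $Ef(S_n)$ for convex $f$.

By Khintchine's representation (see [4]), a symmetric unimodal law is a mixture of the laws of $yV$, $y\ge0$. Hence, for Borel functions $\phi_0,\dots,\phi_n$ of at most linear growth, the conditions
$$E\phi_k(x+yV)\ge\phi_{k+1}(x),\qquad x\in\mathbb R,\ y\ge0,\ 0\le k<n, \tag{4}$$
imply by successive conditioning that
$$E\phi_0(x-S_n)\ge\phi_n(x),\qquad x\in\mathbb R,\ S\in\mathcal M_n. \tag{5}$$
This backward induction is standard in gambling theory [2]. The best choice in (4) amounts, up to sign, to iterating the centered Hardy–Littlewood maximal operator without absolute values. Iterates of that operator were used for lower $L^p$ bounds in [9] and [12].

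Call $h:[0,\infty)\to[0,\infty)$ *admissible* if it is convex, vanishes at $0$ and does not vanish identically. Its *inverse* $g$ is defined by $h(g(x))=x$ for $x>0$ and by $g(x)=0$ for $x\le0$. Thus $g$ is concave on $(0,\infty)$ and may jump at $0$. In terms of $h$, the minimization over $y$ becomes a linear operation.

**Lemma 2.1.** *Let $h$ be admissible with inverse $g$. Then $\tilde h(t)=Eh(2Ut)$ is admissible, and its inverse $\tilde g$ satisfies*
$$\min_{y\ge0}Eg(x+yV)=\tilde g(x),\qquad x\in\mathbb R.$$
*The minimum is attained at $y=h(2\tilde g(x))-x$ if $x>0$, and at $y=0$ if $x\le0$.*

*Proof of Lemma 2.1.* Admissibility and the case $x\le 0$ are clear. Let $x>0$ and $t=\tilde g(x)$, so that $\int_0^{2t}h=2tx$. By concavity, $Eg(x+yV)$ is nonincreasing in $y\in[0,x]$, so we may assume $y\ge x$. Young's inequality then gives
$$2y\,Eg(x+yV)=\int_0^{x+y}g\ \ge\ 2t(x+y)-\int_0^{2t}h=2yt, \tag{6}$$
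with equality if $x+y=h(2t)$. This value of $y$ is at least $x$, because convexity yields $x=Eh(2Ut)\le h(2t)/2$. ∎

**Remark 2.1.** The number $2\tilde g(x)$ is the constant of Sellke and Sellke for the function $g$ and the threshold $x$. Inequality (6) is the condition $\psi(z)\ge z$ of Volkov's inequality, as used in [10, Section 2].

**Theorem 2.1 (Iterated inequality of Sellke and Sellke).** *Let $h$ be admissible with inverse $g$, let $v>0$, and let $A$ be the solution of $Eh(A\Pi_n)=v$. Then every $S\in\mathcal M_n$ satisfies*
$$Eg(v-S_n)\ge A. \tag{7}$$
*Equality holds for a bounded $S\in\mathcal M_n$ that stops on entering $[v,\infty)$.*

*Proof of Theorem 2.1.* Put $h_k(t)=Eh(t\Pi_k)$, with inverse $g_k$. As $h_{k+1}=\tilde h_k$, Lemma 2.1 gives (4) for $\phi_k=g_k$. Now (5) at $x=v$ is (7).

For equality, let the $k$th increment be $Y_kV_k$, where, with $x=v-S_{k-1}$,
$$Y_k=\big(h_{n-k}(2g_{n-k+1}(x))-x\big)\mathbf 1_{[x>0]}.$$
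These increments are bounded, by induction. By Lemma 2.1, $g_{n-k}(v-S_k)$ is a martingale. ∎

A suitable $h$ turns this into an inequality of Markov type. Let
$$\Gamma_n(t)=\int_0^t\frac{s^{n-1}e^{-s}}{(n-1)!}\,ds.$$

**Theorem 2.2 (One-sided Markov–Gauß inequality).** *Let $n\ge1$, $v>0$ and $t>0$. If $S\in\mathcal M_n$ satisfies*
$$E(S_n-v)_+\le v\,\frac{1-\Gamma_n(2t)}{\Gamma_n(2t)}, \tag{8}$$
*then*
$$P\Big(\max_{k\le n}S_k\ge v\Big)\le1-\frac{\Gamma_n(t)}{\Gamma_n(2t)}. \tag{9}$$
*For all $n$, $v$ and $t$, some $S\in\mathcal M_n$ attains equality in both (8) and (9).*

**Remark 2.2.** The right hand side of (8) takes every positive value, so the theorem gives the sharp bound for each positive expected excess. The two competing quantities $\Gamma_n(t)$ and $1-\Gamma_n(2t)$ have the same exponential rate at $t=n\log2$. That rate is $\rho$.

*Proof of Theorem 2.2.* We may stop $S$ on entering $[v,\infty)$. Put
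$$q=P(S_n<v),\qquad m=E(v-S_n)_+=v+E(S_n-v)_+ .$$
Condition (8) says $m\le v/\Gamma_n(2t)$. For $K>0$, the inverse of $h(s)=(s-K)_+$ is $(K+x)\mathbf 1_{[x>0]}$. Theorem 2.1 gives
$$Kq+m\ge A(K),\qquad\text{where }\ E\big(A(K)\Pi_n-K\big)_+=v. \tag{10}$$

Write $\Pi_n=2^ne^{-G}$. Then $P(G\le t)=\Gamma_n(t)$ and $E(\Pi_n\mathbf 1_{[G\le t]})=\Gamma_n(2t)$. By homogeneity we can choose $K$ such that $K/A(K)=2^ne^{-t}$. For this $K$,
$$A(K)\Gamma_n(2t)-K\Gamma_n(t)=v. \tag{11}$$
Now (10) and (11) give $q\ge\Gamma_n(t)/\Gamma_n(2t)$, which is (9).

Next take the martingale of Theorem 2.1 that attains equality in (10) for this $K$. It satisfies (10) for all other positive $K$ too. Since $\Pi_n$ has a density, $A(\cdot)$ may be differentiated implicitly, and we obtain
$$q=A'(K)=\Gamma_n(t)/\Gamma_n(2t).$$
Then (11) gives $m=v/\Gamma_n(2t)$. ∎

## 3 Gauß's inequality for martingales

For $u,v>0$ let $B_n$ be the event that $S_k\notin(-u,v)$ for some $k\le n$. Put
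$$\beta_n=(n+1)^{-3/2}\rho^{\,n},\qquad n\ge0.$$

**Theorem 3.1 (Kolmogorov–Gauß inequality).** *There is an absolute constant $\kappa>0$ with the following property. Let $u,v>0$, and let $f:\mathbb R\to[0,\infty)$ be convex with $f(0)=0$ and $f(-u)=f(v)=1$. Then*
$$P(B_n)\le(1-\kappa\beta_n)\,Ef(S_n),\qquad n\ge1,\ S\in\mathcal M_n. \tag{12}$$
*Conversely, there is a constant $C$, depending only on $f$, $u$ and $v$, such that for every $n\ge1$ and $m\in(0,1]$ some $S\in\mathcal M_n$ satisfies*
$$Ef(S_n)\le m,\qquad P(B_n)\ge(1-C\beta_n)\,m. \tag{13}$$

**Remark 3.1.** The choice $u=v$, $f(x)=x^2/v^2$ proves (3). The choice $f(x)=x_-/u+x_+/v$ gives a Markovian inequality for asymmetric deviations,
$$P(B_n)\le(1-\kappa\beta_n)\,\frac{u+v}{2uv}\,E|S_n|,$$
in which the order of $\beta_n$ cannot be improved for any fixed $u$ and $v$.

**Remark 3.2.** The one-step problem for the first absolute moment is the subject of [10, Theorem 3.2]. We do not use that theorem, whose version of December 2023 needs amending. For $u=1/2$ and $v=2$ it gives the bound $2/5$. The equal mixture of the uniform laws on $(-1,1)$ and $(-3,3)$ has $E|X|=1$ and attains $5/12$.

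The factor $n^{-3/2}$ in Theorem 3.1 comes from the truncated products
$$R_0=1,\qquad R_k=1\wedge(2U_kR_{k-1}).$$
Reversing the order of $U_1,\dots,U_n$ shows that $R_n$ is distributed as $\min_{0\le k\le n}\Pi_k$. Estimates of the following kind are classical for random walks with negative drift; see Iglehart [7]. We include a short proof.

**Lemma 3.1.** *There are constants $0<\kappa_1\le C_1$ and $b\in(0,1/8]$ such that for all $n\ge0$*
$$\kappa_1\beta_n\le P(R_n=1)\le ER_n\le E\sqrt{R_n}\le C_1\beta_n, \tag{14}$$
$$ER_{n+1}\le(1-2b)\,ER_n. \tag{15}$$

*Proof of Lemma 3.1.* For $n\ge1$ the density of $\log\Pi_n$ is
$$p_n(x)=p_n(0)\,e^x\Big(1-\frac{x}{n\log2}\Big)^{n-1},\qquad x<n\log2,$$
where, by Stirling's formula,
$$p_n(0)=\frac{(n\log2)^{n-1}}{2^n(n-1)!}\asymp n^{-1/2}\rho^{\,n}.$$
On $[0,1/2]$ we have $p_n\ge p_n(0)/e$. For all $x$ we have $p_n(x)\le p_n(0)e^{-s_nx}$, with
$$s_n=\frac{n-1}{n\log2}-1\ \longrightarrow\ \frac1{\log2}-1\in(0,\tfrac12).$$
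Hence there are positive constants $\kappa_0$ and $C_0$ with
$$\kappa_0n^{-1/2}\rho^{\,n}\le P(\Pi_n\ge1)\le E\sqrt{1\wedge\Pi_n}\le C_0n^{-1/2}\rho^{\,n},\qquad n\ge1.$$

Spitzer's identity [16], applied to the random walk $-\log\Pi_k$, states that
$$\sum_{n\ge0}z^nER_n^s=\exp\Big(\sum_{k\ge1}\frac{z^k}kE(1\wedge\Pi_k)^s\Big),\qquad s>0,\ |z|<1.$$
Comparing coefficients gives $ER_n^s\ge P(\Pi_n\ge1)/n$. Letting $s\to\infty$ yields the first inequality of (14). The second and third are trivial.

For the last one take $s=1/2$. If $k_1+\dots+k_j=n$, then some $k_i$ is at least $n/j$. Since $\sum_k k^{-3/2}<3$, we get
$$\rho^{-n}E\sqrt{R_n}\le\sum_{j\ge1}\frac{C_0^j}{j!}\sum_{k_1+\dots+k_j=n}\ \prod_{i=1}^jk_i^{-3/2}\le n^{-3/2}\sum_{j\ge1}\frac{C_0^j\,j^{5/2}\,3^{j-1}}{j!}.$$
This proves (14), the case $n=0$ being trivial. Finally,
$$ER_n-ER_{n+1}=E(2U_{n+1}R_n-1)_+\ge\tfrac14P(R_n=1),$$
so (15) holds with $b=\kappa_1/(8C_1)$. ∎

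*Proof of Theorem 3.1.*

**A. The inequality.** Fix $n$ and put
$$K=\frac{b^2}{10},\qquad a_k=\frac{K\,ER_k}{1-b}.$$
Then $a_k\le2K<1/2$ and $a_{k+1}\le(1-2b)a_k$. We truncate the iteration of Section 2 by setting, for $t\ge0$,
$$w_0(t)=t\wedge K,\qquad w_{k+1}(t)=Ew_k\big(2U(t\wedge K)\big),\qquad h_k(t)=t-w_k(t).$$
By induction, $w_k$ is concave and nondecreasing with $0\le w_k(t)\le t\wedge K$. The recursion for $R_k$ shows that $w_k(t)=K\,ER_k=(1-b)a_k$ for $t\ge K$. So $h_k$ is admissible and $h_{k+1}\ge\tilde h_k$. By Lemma 2.1 the inverses $g_k$ satisfy
$$Eg_k(x+yV)\ge g_{k+1}(x),\qquad x\in\mathbb R,\ y\ge0. \tag{16}$$
For $x>0$ the difference $g_k(x)-x=w_k(g_k(x))$ lies in $[0,(1-b)a_k]$. It equals $(1-b)a_k$ if $x\ge K$. Hence the two formulas
$$F_k(x)=\begin{cases}g_k(x)-x,&x\le b,\\ a_k(1-x)_+,&x\ge b,\end{cases}$$
agree at $b$. The function $F_k$ is nonnegative, equals $-x$ for $x\le0$, and satisfies
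$$F_k(x)\le a_k(1-x)_+,\qquad x>0, \tag{17}$$
$$F_k(x)\ge a_k\big[(1-b)(1-x)_+-\mathbf 1_{[-4K\le x\le K]}\big],\qquad x\in\mathbb R. \tag{18}$$
For $x<-4K$, inequality (18) follows from $a_k\le|x|/2$ and $a_k|x|\le|x|/2$. The other cases are immediate.

We claim that $\phi_k(x)=F_k(x)-a_n(1-x)_+$ satisfies (4). There are three cases.

- *Case $x\le0$.* The affine function $z\mapsto-z-a_n(1-z)$ lies below $\phi_k$ on $\mathbb R$ and agrees with $\phi_{k+1}$ at $x$. This gives (4).

- *Case $x>0$, $x+y\le b$.* On $(-\infty,b]$ the difference $\phi_k-g_k$ is affine and does not depend on $k$. So (4) follows from (16).

- *Case $x>0$, $x+y>b$.* Put $N=E(1-x-yV)_+$, so that $N\ge(1-x)_+$. We have
$$P(-4K\le x+yV\le K)\le bN.$$
Indeed, the probability vanishes if $x-y>K$. Otherwise $[x-y,x+y]$ contains $[K,b]$. Then $N\ge(b-K)(1-b)/(2y)\ge b/(4y)$, while the probability is at most $5K/(2y)=b^2/(4y)$. Now (18), (15) and (17) give
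$$E\phi_k(x+yV)\ge\big((1-2b)a_k-a_n\big)N\ge(a_{k+1}-a_n)(1-x)_+\ge\phi_{k+1}(x),$$
where we used $a_{k+1}\ge a_n$.

This proves the claim. Note that $\phi_n$ vanishes on $[1,\infty)$ and that
$$\phi_0(x)\le(1-a_n)(1-x)_+-\mathbf 1_{[x\le0]}.$$
For $0\le s<v$ we apply (5) to the martingale $S/(v-s)$ at the point $x=v/(v-s)\ge1$. This yields
$$P(S_n\ge v)\le(1-a_n)\,\frac{E(S_n-s)_+}{v-s},\qquad S\in\mathcal M_n. \tag{19}$$

A supporting line of $f$ at $v$ vanishes at some $s\in[0,v)$, so $(z-s)_+/(v-s)\le f(z)\mathbf 1_{[z>0]}$. The same argument applies to $-S$ and $u$. Adding the two bounds gives
$$P\big(S_n\notin(-u,v)\big)\le(1-a_n)Ef(S_n).$$
We apply this to $S$ stopped on leaving $(-u,v)$. Since $a_n\ge K\kappa_1\beta_n$, we obtain (12) with $\kappa=K\kappa_1$.

**B. The construction.** By scaling we may assume $u+v=2$. The martingale first approaches the boundary without crossing it, and then tries to cross.

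In the first phase, each increment is uniform on the largest symmetric interval that keeps $S$ inside $(-u,v)$, much as in Muller's walk on spheres [11]. Let $D_k\le1$ be the distance from $S_k$ to the nearer endpoint. We orient the $k$th increment so that the distance to the endpoint nearest to $S_{k-1}$ becomes $2U_kD_{k-1}$. Then $D_k\le1\wedge(2U_kD_{k-1})$, and hence $D_k\le R_k$. The first phase ends at
$$\tau=\min\{k\ge0:\ D_k\le(2/3)^{n-k}\}\le n.$$
For $0\le j<n$, Markov's inequality and (14) give
$$P(\tau=n-j)\le P\big(R_{n-j-1}>(2/3)^{j+1}\big)\le C_2\,(3/2)^{j/2}\beta_{n-j},$$
with an absolute constant $C_2\ge1$. The resulting bound holds trivially for $j=n$. Furthermore $\beta_{n-j}\le(j+1)^{3/2}\rho^{-j}\beta_n$, and $\frac34\sqrt{3/2}<0.92<\rho$. Summing over $j$ we obtain
$$E(3/4)^{n-\tau}\le C_3\beta_n. \tag{20}$$

In the second phase, let $d_i$ be the signed distance from $S_{\tau+i}$ to the endpoint nearest to $S_\tau$, counted positive towards the interior. If $0<d_i\le1/2$, the next increment is uniform on $(-2d_i,2d_i)$. Otherwise the martingale stops. Then $-1/2\le d_i\le3/2$, so the other endpoint is never reached.

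Each step actually taken leaves the interval with probability $1/4$ and multiplies the conditional expectation of the positive part of $d_i$ by $9/8$. Conditionally on $\mathcal F_\tau$, and with $j=n-\tau$, we therefore have
$$E(d_j)_-\le E(d_j)_+\le(9/8)^j(2/3)^j=(3/4)^j,$$
$$P(d_j>0)=P(0<d_j\le\tfrac12)+P(d_j>\tfrac12)\le3\,(3/4)^j.$$
The first of these inequalities holds because $Ed_j=d_0>0$. The function $f$ is at most $1$ on $[-u,v]$ and is Lipschitz on $[-u-\frac12,v+\frac12]$. Hence (20) gives
$$P(B_n)\ge1-C_4\beta_n,\qquad Ef(S_n)\le1+C_4\beta_n, \tag{21}$$
with $C_4$ depending only on $f$, $u$ and $v$.

Finally, multiply $S$ by an independent $\mathcal F_0$-measurable Bernoulli variable with mean $m/(1+C_4\beta_n)$. This gives (13) with $C=2C_4$. ∎

## 4 Gauß's inequality for short intervals

For small $v$, Gauß's bound takes the form $P(|X|<v)\ge v/\sqrt{3EX^2}$. Semenikhin [15] showed that for symmetric unimodal laws and short asymmetric intervals only the length of the interval matters. This property persists for martingales, and the sharp bound is explicit. Put $\theta_n=1-(2/3)^n$.

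**Theorem 4.1 (Short intervals).** *Let $n\ge1$, and let $u,v,\sigma>0$ satisfy $u+v\le2\sigma/(3\sqrt{\theta_n})$. Then every $S\in\mathcal M_n$ with $ES_n^2\le\sigma^2$ satisfies*
$$P(B_n)\le1-\Big(\frac23\Big)^n\left(\frac{9\,\theta_n(u+v)^2}{16\,\sigma^2}\right)^{(3/2)^n-1}. \tag{22}$$
*Equality holds, with $ES_n^2=\sigma^2$, if $S$ stops on leaving $(-u,v)$ and until then has increments $y_kV_k$, where*
$$y_k=\tfrac34(u+v)\,z^{(3/2)^{k-1}},\qquad z=\frac{4\sigma}{3\sqrt{\theta_n}\,(u+v)}.$$

**Remark 4.1.** For $n=1$ the bound is Semenikhin's $1-(u+v)/(2\sqrt3\,\sigma)$. The condition on the interval holds for all $n$ if $u+v\le2\sigma/3$.

*Proof of Theorem 4.1.* Assume $u+v=2$, write $I=(-u,v)$, and stop $S$ on leaving $I$. We have $z\ge2$, and so
$$y_k\ge3,\qquad y_{k+1}^2=\tfrac23y_k^3,\qquad \sigma^2=\theta_ny_1^2.$$
For $x\in I$ and $y\ge0$ we claim that
$$\tfrac13y^2+\tfrac23y_k^3\,P(x+yV\in I)\ge y_k^2. \tag{23}$$
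If $[x-y,x+y]$ covers $I$, the probability is $1/y$. Then (23) is the inequality between the arithmetic and geometric means, with equality at $y=y_k$. Otherwise one half of $[x-y,x+y]$ lies in $I$. Then the probability is at least $1/2$, and (23) follows from $y_k\ge3$.

By (23) and Khintchine's representation, $S_k^2+y_{k+1}^2\mathbf 1_{[S_k\in I]}$ is a submartingale. Therefore
$$P(S_n\in I)\ge\frac{y_1^2-\sigma^2}{y_{n+1}^2}=\Big(\frac23\Big)^nz^{2-2(3/2)^n},$$
which is (22).

For the increments in the theorem, $P(S_n\in I)=1/(y_1\cdots y_n)$, and this equals the last expression. The submartingale is then a martingale, which gives $ES_n^2=\sigma^2$. ∎

Together, Theorems 3.1 and 4.1 describe how fast the bound $1\wedge(\sigma^2/v^2)$ from (2) is approached, for every value of $\sigma/v$.

**Theorem 4.2 (Approach to Kolmogorov's bound).** *Fix $\sigma,v>0$. Let $G_n$ be the supremum of $P(\max_{k\le n}|S_k|\ge v)$ over all $S\in\mathcal M_n$ with $ES_n^2\le\sigma^2$. As $n\to\infty$,*
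$$\frac{\sigma^2}{v^2}-G_n\asymp n^{-3/2}\rho^{\,n}\quad\text{if }\sigma\le v,\qquad\qquad \log\frac1{1-G_n}\asymp\Big(\frac32\Big)^n\quad\text{if }\sigma>v,$$
*with constants depending only on $\sigma/v$.*

*Proof of Theorem 4.2.* Take $u=v=1$. The case $\sigma\le1$ is Theorem 3.1 with $f(x)=x^2$ and $m=\sigma^2$.

Let $\sigma>1$. Theorem 4.1, applied with $\sigma\vee3$ in place of $\sigma$, bounds $-\log(1-G_n)$ from above by a multiple of $(3/2)^n$.

For the lower bound choose $n_0$ with $1+10C_4\beta_{n_0}\le\sigma^2$, and run the martingale of (21) with horizon $n_0$ and $f(x)=x^2$. If it has not left $(-1,1)$ by then, continue with the increments of Theorem 4.1 for $z=2$. Their sum has conditional variance at most $9$, so
$$ES_n^2\le1+C_4\beta_{n_0}+9C_4\beta_{n_0}\le\sigma^2.$$
For $n>n_0$, the probability of not having left $(-1,1)$ by time $n$ is at most $2^{\,2-2(3/2)^{n-n_0}}$. ∎
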